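\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\bR}{\overline{\mathbb R}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\istar}{i^\star}
\newcommand{\Tstar}{T^\star}
\newcommand{\Gn}{\cG_{\mathrm N}}
\newcommand{\Gsg}{\cG_{\mathrm{sg}}}
\newcommand{\Gvar}{\cG_{\mathrm{var}}}
\newcommand{\Gall}{\cG_{\mathrm{all}}}
\newcommand{\algo}{\texttt{CalGame}}

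\title{Pure Exploration for Linear Bandits under Adversarial Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-confidence \emph{pure exploration} in \emph{linear bandits} when an adaptive adversary picks the law of the noise at each round from a convex class. Degenne, M\'enard, Shang and Valko attained the optimal sample complexity $\Tstar(\theta)\log(1/\delta)$ for i.i.d.\ Gaussian noise and bounded parameters. We remove both assumptions. First, we show under a regularity condition that the worst adaptive noise is exactly as costly, to first order, as the worst i.i.d.\ noise of the class. Second, we give a single algorithm that attains this value on every compact convex subclass, without knowing which one the adversary uses. Deterministic sampling rules can lose a factor of order the dimension $d$. Finally, we evaluate the optimal constant. For martingale noise of conditional variance at most one, it is at most $\Tstar(\theta)+d/3$, and $1/3$ cannot be improved. For arbitrary noise sequences of unknown average power, it is within an additive $O(d)$ of the Gaussian constant for a model with an unknown intercept.
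\end{abstract}

\section{Introduction}\label{sec:intro}

In pure exploration, an agent samples the arms of a bandit in order to answer a question about them, and pays only for the number of samples. Best-arm identification (BAI), top-$m$ identification and thresholding are standard examples. With fixed confidence, the optimal number of samples is described by a zero-sum game, which goes back to \citet{chernoff} and was developed for bandits by \citet{gk} and \citet{dkm}.

\citet{dmsv} solve this game online for linear bandits. Their Theorem~2 assumes i.i.d.\ standard Gaussian noise and a parameter $\theta$ in a known ball. It states that their two algorithms err with probability at most $\delta$ and have stopping times $\tau_\delta$ with
\begin{equation}\label{eq:dmsv}
\limsup_{\delta\to0}\frac{\E_\theta[\tau_\delta]}{\log(1/\delta)}\le \Tstar(\theta),
\end{equation}
where $\Tstar(\theta)$, recalled in \eqref{eq:gauss}, is the best possible constant. We add a third player, who controls the noise, and determine the value of the resulting game.

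\paragraph{Linear bandits.}
The arm set $\cA\subset\R^d$ has $A$ elements and spans $\R^d$. Let $\cP(\R)$ be the set of laws on $\R$, with the weak topology. The agent knows a nonempty convex \emph{noise class} $\cG\subset\cP(\R)^{\cA}$. At round $t$ an adversary picks $G_t=(G_t^a)_{a\in\cA}\in\cG$. The agent, who does not see $G_t$, draws an arm $a_t$ and observes
\[
Y_t=\langle\theta,a_t\rangle+\eta_t,\qquad \eta_t\sim G_t^{a_t}.
\]
The adversary knows $\theta$, $\delta$, the algorithm and the whole past, but not the random draws that the agent makes in the current round. We write $\cH_{t-1}$ for its information, so that $G_t$ is $\cH_{t-1}$-measurable. A strategy with $G_t\in\cF$ for all $t$ is an \emph{$\cF$-noise}, and the strategy $G_t\equiv F$ is the \emph{i.i.d.\ noise $F$}. Convexity of $\cG$ is no restriction, since the adversary can randomize. Four classes serve as examples.
\begin{itemize}
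\item $\Gn$: every $G^a$ is $\mathcal N(0,1)$. This is the model of \citet{dmsv}.
\item $\Gsg$: $\int e^{sx}G^a(dx)\le e^{s^2/2}$ for all $a$ and $s$. This is conditionally sub-Gaussian noise.
\item $\Gvar$: every $G^a$ has mean $0$ and variance at most $1$. This is martingale noise, possibly heavy-tailed.
\item $\Gall$: all the $G^a$ are equal, and otherwise arbitrary. Here $\eta_t$ can be any real number fixed before $a_t$ is drawn.
\end{itemize}
The first three classes are compact. The last is \emph{shift-stable}: $(G^a*H)_a\in\cG$ for all $G\in\cG$ and $H\in\cP(\R)$. Gaussian noise plus an arbitrary common shift is another shift-stable class.

\paragraph{Pure exploration for linear bandits.}
The parameter lies in a known set $\cM\subset\R^d$, which need not be bounded. The query is a map $\istar$ from $\cM$ onto a finite set $\cI$ of at least two answers. In BAI, $\istar(\theta)$ is the maximizer of $\langle\theta,a\rangle$ over $\cA$, and $\cM$ is the set where it is unique.

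\paragraph{Algorithm.}
An algorithm consists of a possibly randomized sampling rule $(a_t)$, a stopping time $\tau_\delta$ and an answer $\hat\imath$. They depend only on the agent's observations and random draws.

\paragraph{$\delta$-correctness and fixed-confidence objective.}
We call an algorithm $\delta$-correct if $\P_\theta(\tau_\delta<\infty,\ \hat\imath\ne\istar(\theta))\le\delta$ for every $\theta\in\cM$ and every $\cG$-noise. Subject to this, we minimize $\E_\theta[\tau_\delta]$. We cannot require termination under every noise: in $\Gall$, a rapidly growing variance keeps two given parameters nearly indistinguishable forever. Termination follows from our bounds whenever they are finite.

\paragraph{Contributions.}
\textbf{1)} We give a $\delta$-correct algorithm, \algo, for every convex class $\cG$. For every compact convex $\cF\subset\cG$, unknown to the algorithm,
\begin{equation}\label{eq:minimax}
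\limsup_{\delta\to0}\ \sup_{\cF\text{-noise}}\frac{\E_\theta[\tau_\delta]}{\log(1/\delta)}\le\sup_{F\in\cF}T(\theta,F).
\end{equation}
Under the regularity condition of Section~\ref{sec:lb}, $T(\theta,F)$ is a lower bound already for the i.i.d.\ noise $F$, so \eqref{eq:minimax} is optimal. The case $\cG=\Gn$ is \eqref{eq:dmsv} without boundedness. The main result, Theorem~\ref{th:main}, also covers adversaries who pay a convex price for the noise.
\textbf{2)} We show that heavy tails add at most $d/3$ to the Gaussian constant, which is sharp, and we prove a similar additive bound for individual noise sequences.
\textbf{3)} We exhibit an instance where all deterministic rules, and all rules with fixed sampling probabilities, are worse than \algo\ by a factor $d/10$.

The improvement is statistical. Unlike the algorithms of \citet{dmsv}, \algo\ is not computationally efficient.

\section{Asymptotic Optimality}\label{sec:lb}

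We first define the characteristic time of an i.i.d.\ noise, and then the value of the game with three players.

\paragraph{Alternative.}
Let $\neg i=\{\lambda\in\cM:\istar(\lambda)\ne i\}$. Let $\nu(\lambda,G)$ be the vector of reward laws, whose coordinate $a$ is $G^a$ shifted by $\langle\lambda,a\rangle$. Since $\lambda$ may escape to infinity, we use the one-point compactification $\bR=\R\cup\{\infty\}$. The space $\cP(\bR)^\cA$ is compact and metrizable, and we set
\[
\Alt(i)=\text{closure in $\cP(\bR)^\cA$ of }\{\nu(\lambda,G):\lambda\in\neg i,\ G\in\cG\}.
\]
Let $\Sigma_A$ be the simplex over $\cA$ and $\Sigma_A^+$ its elements with positive coordinates. Write $\KL_w(\nu,\mu)=\sum_a w^a\KL(\nu^a,\mu^a)$. For $F\in\cG$, the \emph{characteristic time} is $T(\theta,F)=1/D(\theta,F)\in[0,\infty]$, where
\[
D(\theta,F)=\sup_{w\in\Sigma_A^+}\ \inf_{\mu\in\Alt(\istar(\theta))}\KL_w\big(\nu(\theta,F),\mu\big).
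\]
In the usual classes the compactification can be removed from this formula. We say that $F$ \emph{has densities} if every $F^a$ is absolutely continuous.

\begin{lemma}\label{lem:forms}
Let $i=\istar(\theta)$, $F\in\cG$ and $w\in\Sigma_A^+$. The identity
\[
\inf_{\mu\in\Alt(i)}\KL_w\big(\nu(\theta,F),\mu\big)=\inf_{\lambda\in\mathcal S}\ \inf_{G\in\cG}\KL_w\big(\nu(\theta,F),\nu(\lambda,G)\big)
\]
holds (i) with $\mathcal S$ the closure of $\neg i$ in $\R^d$, if $\cG$ is compact; (ii) with $\mathcal S=\neg i$, if $\cG=\Gvar$; (iii) with $\mathcal S=\neg i$, if $\cG$ is shift-stable and $F$ has densities.
\end{lemma}

\paragraph{Lower bound.}
The pair $(\theta,F)\in\cM\times\cG$ is \emph{regular} if one of the following holds.
\begin{itemize}
\item[(R1)] $\cG$ is compact and $\neg\istar(\theta)$ is closed in $\R^d$.
\item[(R2)] $\cG$ is compact or shift-stable, and $F$ has densities.
\item[(R3)] $\cG=\Gvar$.
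\end{itemize}
Only the lower bound uses regularity. It is proved, with Lemma~\ref{lem:forms}, in Appendix~\ref{app:lb}.

\begin{theorem}\label{th:lb}
Let $(\theta,F)$ be regular and $\delta<0.4$. Under the i.i.d.\ noise $F$, every $\delta$-correct algorithm has
\[
\E_\theta[\tau_\delta]\ge T(\theta,F)\log\frac1{2.4\delta}-A.
\]
\end{theorem}

\paragraph{Minimax values.}
A \emph{cost} is a convex function $c:\cG\to[0,\infty]$, not identically infinite, whose sublevel sets $\{c\le\gamma\}$, $\gamma<\infty$, are compact. One example equals $0$ on a compact convex set $\cF$ and $\infty$ elsewhere. Another is the second moment on $\Gall$. We set
\[
\Gamma(\theta,c)=\inf_{F\in\cG}\big\{D(\theta,F)+c(F)\big\}.
\]
This is the value of a game in which the noise player announces $F$, the agent replies with $w$, and nature replies with an alternative. The actual protocol is less favourable to the agent, who never sees $G_t$. A minimax theorem does not let us exchange the first two players, because the infimum over $\lambda$ destroys convexity in $F$. The two orders can in fact differ by a factor $d/10$ (Section~\ref{sec:instances}). We will show that the agent nevertheless achieves $\Gamma(\theta,c)$.

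\paragraph{Comparison with the Gaussian complexity.}
The Gaussian characteristic time and its version with an unknown intercept are given by
\begin{equation}\label{eq:gauss}
\begin{aligned}
\Tstar(\theta)^{-1}&=\max_{w\in\Sigma_A}\ \inf_{\lambda\in\neg\istar(\theta)}\ \frac12\sum_a w^a\langle\theta-\lambda,a\rangle^2,\\
T^\circ(\theta)^{-1}&=\max_{w\in\Sigma_A}\ \inf_{\lambda\in\neg\istar(\theta),\,\xi\in\R}\ \frac12\sum_a w^a\big(\langle\theta-\lambda,a\rangle-\xi\big)^2.
\end{aligned}
\end{equation}
They coincide if $\cA=-\cA$, as one sees by symmetrizing $w$. They also coincide in BAI if some $\theta_0$ has $\langle\theta_0,a\rangle=1$ for all $a$, since adding $\xi\theta_0$ to $\lambda$ preserves the best arm. The next result is proved in Appendix~\ref{app:examples}.

\begin{theorem}\label{th:compare}
Let $\theta\in\cM$ and $F\in\cG$.
\begin{itemize}
\item[(i)] If $\cG$ is $\Gn$ or $\Gsg$, then $T(\theta,F)\le\Tstar(\theta)$.
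\item[(ii)] If $\cG=\Gvar$, then $T(\theta,F)\le\Tstar(\theta)+d/3$.
\item[(iii)] If $\cG=\Gall$, $T^\circ(\theta)<\infty$ and $F$ has variance $\sigma^2<\infty$, then $T(\theta,F)\le\sigma^2T^\circ(\theta)+\frac43(d+4)$.
\end{itemize}
Conversely, $T(\theta,\mathcal N(0,1))\ge\Tstar(\theta)$ in the classes of (i) and (ii), and $T(\theta,\mathcal N(0,\sigma^2))\ge\sigma^2T^\circ(\theta)$ in $\Gall$ for $\sigma>0$.
\end{theorem}

The additive terms do not depend on the gaps, the number of arms or the query.

\section{Algorithm}\label{sec:algo}

\algo\ forecasts the reward laws of the coming round and plays the saddle point that would be optimal if the forecast were true. No forecast can be accurate against an adversary, but forecasts can be \emph{calibrated}: accurate on average over the rounds where the same forecast was issued. Best responses to calibrated forecasts were used by \citet{bms} to exploit an opponent with unknown restrictions. We apply that idea to a continuum of likelihood ratios, one for each $\lambda\in\cM$.

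\subsection{Notations}

\paragraph{Quantization.}
The algorithm runs in blocks, and each block has a \emph{level} $k\ge2$. Identify $\bR$ with a circle through the angle $2\arctan y$, and cut it into $k$ equal arcs. The random quantizer $Q_k$ returns the arc containing $y$ with probability $1-1/k$, and a uniformly random arc otherwise. Applied to each coordinate, it maps $\cP(\bR)^\cA$ affinely into the compact convex set
\[
K_k=\Big\{p\in\R^{\cA\times[k]}:\ p(a,z)\ge k^{-2}\text{ and }\sum_{z'}p(a,z')=1\text{ for all }a,z\Big\}.
\]
Norms are Euclidean. Put $B_k=2\log k$, $\Lambda_k=\sqrt kB_k$ and $r_k=1/(k\Lambda_k)$. For $p,q\in K_k$ and $w\in\Sigma_A$,
\begin{equation}\label{eq:lip}
\Big|\log\frac{p(a,z)}{q(a,z)}\Big|\le B_k,\qquad
\Big\|\Big(w^a\log\frac{p(a,z)}{q(a,z)}\Big)_{a,z}\Big\|\le\Lambda_k.
\end{equation}
The last vector is a gradient of $\KL_w(\cdot,q)$ along $K_k$, so this function is $\Lambda_k$-Lipschitz. The objects of the next two paragraphs also depend on $k$.

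\paragraph{Quantized game.}
For $\lambda\in\cM$, let $C_\lambda$ be the closure of $\{Q_k\nu(\lambda,G):G\in\cG\}$. It is a compact convex subset of $K_k$. Define
\[
\Phi_i(w,p)=\inf_{\lambda\in\neg i}\ \min_{q\in C_\lambda}\KL_w(p,q),\qquad
\Phi_i(p)=\max_{w\in\Sigma_A}\Phi_i(w,p).
\]
Both take values in $[0,B_k]$ and are $\Lambda_k$-Lipschitz in $p$.

\paragraph{Forecasts and responses.}
Fix a finite set $U_k\subset K_k$ such that each point of $K_k$ is at distance less than $r_k$ from $U_k$. For $x\in K_k$, let $\chi(x)$ be the distribution on $U_k$ with $\chi_u(x)\propto(r_k-\|x-u\|)_+$. It is continuous in $x$. For each $u\in U_k$, choose $(i(u),w_0(u))\in\cI\times\Sigma_A$ maximizing $\Phi_i(w,u)$, and set
\[
w^a(u)=\Big(1-\frac1k\Big)w_0^a(u)+\frac1{kA},\qquad
q_{\lambda,u}\in\operatorname*{argmin}_{q\in C_\lambda}\KL_{w(u)}(u,q).
\]

\paragraph{Schedule.}
A block of level $k$ has $n_k=\lceil2k^3\Lambda_k^2A^2|U_k|\rceil$ rounds. Level $k$ is used for $m_k=\lceil kn_{k+1}B_{k+1}\rceil$ consecutive blocks.

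\subsection{Algorithm}

\begin{algorithm}[ht]
\caption{\algo}
\begin{algorithmic}
\STATE {\bfseries Input:} arms $\cA$, query $(\cM,\istar)$, noise class $\cG$, risk $\delta$
\FOR{$k=2,3,\dots$ and each of the $m_k$ blocks of level $k$}
\STATE $R_u\leftarrow0\in\R^{\cA\times[k]}$ for all $u\in U_k$
\FOR{each of the $n_k$ rounds $t$ of the block}
\STATE \textit{// Forecast}
\STATE Find $x_t\in K_k$ with $\big\langle\sum_u\chi_u(x_t)R_u,\ p-x_t\big\rangle\le0$ for all $p\in K_k$, and draw $u_t\sim\chi(x_t)$
\STATE \textit{// Respond}
\STATE Pull $a_t\sim w(u_t)$, observe $Y_t$, and draw $z_t\sim Q_k(Y_t)$
\STATE \textit{// Record the evidence against each $\lambda$, and the forecast error}
\STATE $\ell_t(\lambda)=\log\big(u_t(a_t,z_t)/q_{\lambda,u_t}(a_t,z_t)\big)$
\STATE $\hat p_t(a,z)=\mathbf 1\{(a,z)=(a_t,z_t)\}/w^a(u_t)$ and $R_{u_t}\leftarrow R_{u_t}+\hat p_t-x_t$
\ENDFOR
\STATE {\bfseries if} some $i\in\cI$ has $\inf_{\lambda\in\neg i}\sum_{s=1}^t\ell_s(\lambda)\ge\log(1/\delta)$ {\bfseries then stop and return} $i$
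\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Stopping rule.}
The sum in the stopping rule runs over all past blocks. The point $q_{\lambda,u}$ is the reverse information projection of $u$ on $C_\lambda$. As in \citet{li} and \citet{ghk}, a likelihood ratio against this projection has mean at most one under every element of $C_\lambda$. This gives the following lemma, proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:correct}
For every $\theta\in\cM$ and every $\cG$-noise, $\P_\theta(\tau_\delta<\infty,\ \hat\imath\ne\istar(\theta))\le\delta$.
\end{lemma}

\paragraph{Calibration.}
Let $p_t=Q_k\nu(\theta,G_t)$ be the true quantized reward laws at round $t$. Then $\E[\hat p_t\mid\cH_{t-1},u_t]=p_t$. The forecast uses the fixed-point method of \citet{kf} for calibration \citep{fv}, fed with the estimates $\hat p_t$. Appendix~\ref{app:cal} proves the version that we need.

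\begin{lemma}\label{lem:cal}
The point $x_t$ exists. In a block of level $k$, let $R_u=\sum_{t:u_t=u}(\hat p_t-x_t)$ and $M_u=\sum_{t:u_t=u}(\hat p_t-p_t)$, with sums over the whole block. Conditionally on the history before the block,
\[
\E\sum_u\|R_u\|\le r_kn_k,\qquad \E\sum_u\|M_u\|\le r_kn_k.
\]
\end{lemma}

\paragraph{Saddle point.}
Consider the rounds of a block with a given forecast $u$, and let $F_u$ be the average of $G_t$ over them. The evidence is linear in the estimates $\hat p_t$, so up to fluctuations it depends on the adversary only through $F_u$. By calibration, $u$ is close to $Q_k\nu(\theta,F_u)$. On these rounds the agent therefore behaves as if $F_u$ had been announced, and gains about $D(\theta,F_u)$ per round against every alternative. Convexity of the cost ensures that the adversary has paid at least $c(F_u)$ per round. Appendix~\ref{app:proof} turns this outline into a proof of the main result.

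\begin{theorem}\label{th:main}
For every convex class $\cG$ and every query $(\cM,\istar)$, \algo\ is $\delta$-correct. For every $\theta\in\cM$, every cost $c$ and every $0<v<\Gamma(\theta,c)$, there is a finite $C$ such that, for all $\delta\in(0,1)$, all $t\ge1$ and every $\cG$-noise,
\begin{equation}\label{eq:main}
v\,\E_\theta[\tau_\delta\wedge t]\le\log\frac1\delta+\E_\theta\Big[\sum_{s=1}^{\tau_\delta\wedge t}c(G_s)\Big]+C.
\end{equation}
Conversely, suppose that $(\theta,F)$ is regular whenever $c(F)<\infty$. Then no family of $\delta$-correct algorithms satisfies \eqref{eq:main} with $v>\Gamma(\theta,c)$, even one designed for this $\theta$ and this $c$.
\end{theorem}

The algorithm does not depend on $c$, and its sampling rule does not depend on $\delta$.

\begin{corollary}\label{cor:minimax}
\algo\ satisfies \eqref{eq:minimax} for every $\theta\in\cM$ and every nonempty compact convex $\cF\subset\cG$. If $(\theta,F)$ is regular for all $F\in\cF$, then the limit exists and equals $\sup_{F\in\cF}T(\theta,F)$, and no family of $\delta$-correct algorithms has a smaller lower limit.
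\end{corollary}

\subsection{Unbounded parameters and unbounded noise}

\citet{dmsv} use a bound on $\|\theta\|$ to control the bias of a regularized estimator and the range of their learner's gains, and ask whether it is needed. \algo\ does not estimate $\theta$, and \eqref{eq:lip} bounds its gains uniformly in $\lambda$. Part~(i) below thus removes the assumption for every query.

\begin{corollary}\label{cor:classes}
Let $\cM\subset\R^d$ be arbitrary and $\theta\in\cM$.
\begin{itemize}
\item[(i)] For $\Gn$ and $\Gsg$, the worst-case ratio $\E_\theta[\tau_\delta]/\log(1/\delta)$ of \algo\ tends to $\Tstar(\theta)$.
\item[(ii)] For $\Gvar$, it tends to the optimal constant $\sup_{F\in\Gvar}T(\theta,F)$, which lies in $[\Tstar(\theta),\Tstar(\theta)+d/3]$.
\item[(iii)] For $\Gall$, fix $\sigma>0$ and $E_0\ge0$, both unknown to the algorithm. Uniformly over the noises that satisfy $\sum_{s\le t}\int x^2G_s(dx)\le\sigma^2t+E_0$ for all $t$,
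\[
\limsup_{\delta\to0}\frac{\E_\theta[\tau_\delta]}{\log(1/\delta)}\le\sigma^2T^\circ(\theta)+\frac43(d+4).
\]
No $\delta$-correct family achieves a constant below $\sigma^2T^\circ(\theta)$.
\end{itemize}
\end{corollary}

Part~(iii) includes every individual sequence with $\sum_{s\le t}\eta_s^2\le\sigma^2t+E_0$. The sequence need not be centered or stationary, and it may save its energy for bursts. The error guarantee holds even when the energy condition fails.

\section{Related Work}\label{sec:related}

We group earlier results by what they assume about the noise.

\paragraph{Gaussian and sub-Gaussian noise.}
Linear BAI was introduced by \citet{soare}. Besides \citet{dmsv}, the constant $\Tstar(\theta)$ is attained by the lazy Track-and-Stop rule of \citet{jp} and by the Frank--Wolfe rule of \citet{wtp}. The first treats BAI and needs no bound on $\theta$. The second treats queries whose alternatives are finite unions of convex sets, under smoothness conditions. For Gaussian BAI, Corollary~\ref{cor:classes}(i) is therefore not new. All these rules are deterministic, so Proposition~\ref{prop:sep} applies to them, whatever valid stopping rule they are given.

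\paragraph{Heavy tails.}
\citet{ajg} obtain the optimal constant for unstructured BAI with i.i.d.\ rewards under a moment bound. \citet{ckj} use robust mean estimators in linear and kernel bandits, with bounds that hold up to constant and logarithmic factors. Theorem~\ref{th:compare} rests on a moment inequality of \citet{nishiyama}, which we combine with a reweighting of the design by its leverages.

\paragraph{Adversarial shifts.}
Semiparametric bandits add a bounded adversarial shift to sub-Gaussian noise \citep{kws}. The use of random arms to cancel the shift is standard there. \citet{kko} and \citet{kim} give BAI guarantees in this model, the latter nearly optimal ones. \citet{zierahn} study BAI with shifting means and derive a lower bound from a shift law of least Fisher information. Our aim is the exact leading constant at fixed gaps, for general classes and queries.

\paragraph{Adversarial testing and approachability.}
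\citet{bhlp} show that an adaptive adversary is no stronger than an i.i.d.\ one when testing one convex set of laws against another. \citet{modak23} extend this to channels, and \citet{modak25} study sequential tests. These are the closest analogues of Corollary~\ref{cor:minimax}. With two convex hypotheses, a fixed input distribution and a least favourable pair suffice. Our alternative is a union of convex sets, and fixed input distributions are then suboptimal. The idea that replaces them is the opportunistic approachability of \citet{bms}.

To our knowledge, the equality of the adaptive and i.i.d.\ values for general pure exploration, its attainment for all costs at once, and the additive bounds of Theorem~\ref{th:compare} have not appeared in the literature.

\section{Worked Instances}\label{sec:instances}

We analyze two instances exactly and report no simulations. The proofs are in Appendix~\ref{app:examples}.

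\paragraph{A hard instance for tracking.}
Take $\cA=\{e_1,\dots,e_d\}$ and the thresholding query $\istar(\lambda)=\{j:\lambda_j>2\}$, on the set $\cM$ where no coordinate equals $2$. Let $\theta=0$. The adversary may jam one arm per round: $\cG$ consists of the vectors
\[
G^{e_j}=(1-s_j)\,\mathcal N(0,1)+s_j\,\mathcal N(0,2d),\qquad s_j\ge0,\quad\sum_js_j\le1.
\]

\begin{proposition}\label{prop:sep}
On this instance $\sup_{F\in\cG}T(\theta,F)\le10d$. Let $\delta<0.4$, and consider a $\delta$-correct algorithm that is deterministic, or that draws its arms i.i.d.\ from a fixed distribution. Under some $\cG$-noise it has $\E_\theta[\tau_\delta]\ge d^2\log(1/(2.4\delta))$.
\end{proposition}

\paragraph{Comparison of different complexities.}
Take the same arms, $\cG=\Gvar$, $\cM=\{-m/2,m/2\}^d$, $\istar(\lambda)=\lambda$ and $\theta=(m/2,\dots,m/2)$. This instance shows that $1/3$ is the best constant in every dimension.

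\begin{proposition}\label{prop:sharp}
On this instance $\sup_{F\in\Gvar}T(\theta,F)-\Tstar(\theta)\to d/3$ as $m\downarrow0$.
\end{proposition}

\section{Conclusion}

We determined the optimal leading constant of pure exploration in linear bandits with adaptive noise, and attained it with one algorithm for all convex restrictions and prices. Bounded parameters are not needed.

Several questions remain. The net $U_k$ is exponentially large, and the constant $C$ in \eqref{eq:main} comes from a compactness argument. The calibration-free methods of \citet{marinov} may lead to a practical version. Outside (R1)--(R3), we prove the upper bound but no matching lower bound. Finally, for a hard budget on the total energy, Corollary~\ref{cor:classes}(iii) leaves an additive gap of order $d$.

\appendix

\section{Outline}

Appendix~\ref{app:lb} proves Lemma~\ref{lem:forms} and Theorem~\ref{th:lb}. Appendix~\ref{app:examples} proves Theorem~\ref{th:compare} and the two propositions. Appendix~\ref{app:proof} proves Theorem~\ref{th:main} and its corollaries. Appendices~\ref{app:conc} and~\ref{app:cal} prove Lemmas~\ref{lem:correct} and~\ref{lem:cal}. Throughout, $i=\istar(\theta)$.

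\section{Proofs of the Lower Bound and Equivalent Formulations}\label{app:lb}

In this section $\nu=\nu(\theta,F)$.

\begin{proof}[Proof of Lemma~\ref{lem:forms}]
In each case the vectors on the right belong to $\Alt(i)$. It remains to prove that the left side is at least the right side. Let $\mu=\lim_n\nu(\lambda_n,G_n)$ with $\lambda_n\in\neg i$ and $G_n\in\cG$.

(i) Along a subsequence, $G_n\to G\in\cG$. If a further subsequence of $(\lambda_n)$ converges to some $\lambda$, then $\mu=\nu(\lambda,G)$ with $\lambda\in\mathcal S$. Otherwise, since the arms span $\R^d$, some arm has $|\langle\lambda_n,a\rangle|\to\infty$ along a subsequence. By tightness $\mu^a$ is the point mass at $\infty$. Since $w^a>0$, we get $\KL_w(\nu,\mu)=\infty$.

(ii) By (i), it suffices to treat $\mu=\nu(\lambda,G)$ with $\lambda$ in the closure of $\neg i$. Given $\varepsilon\in(0,1)$, choose $\lambda'\in\neg i$ such that $s_a=\langle\lambda'-\lambda,a\rangle$ satisfies $|s_a|\le\varepsilon$ for all $a$. Mix $G^a$, with weight $1-\varepsilon$, and the point mass at $s_a/\varepsilon$, with weight $\varepsilon$. The mixture has mean $s_a$ and second moment at most $1-\varepsilon+s_a^2/\varepsilon\le1$. Centering these mixtures gives $G'\in\Gvar$ with $\nu(\lambda',G')^a\ge(1-\varepsilon)\mu^a$ for all $a$. Hence
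\[
\KL_w(\nu,\nu(\lambda',G'))\le\KL_w(\nu,\mu)-\log(1-\varepsilon),
\]
and we let $\varepsilon\to0$.

(iii) Let $H_n$ be the law of $\langle\theta-\lambda_n,b\rangle$ for a uniformly random arm $b$. For $h>0$ and $\varepsilon\in(0,1)$, the vector
\[
G_n'=(1-\varepsilon)\,G_n*\mathcal N(0,h^2)+\varepsilon\,F*H_n
\]
belongs to $\cG$. Fix an arm $a$. Let $f$ be the density of $\nu^a$, and $g_{n,h}$ that of $\nu(\lambda_n,G_n)^a*\mathcal N(0,h^2)$. Keeping only the term $b=a$ of $H_n$ shows that $\nu(\lambda_n,G_n')^a$ has density at least $(1-\varepsilon)g_{n,h}+\varepsilon f/A$. Thus
\[
\KL\big(\nu^a,\nu(\lambda_n,G_n')^a\big)\le\int\log\frac{f}{(1-\varepsilon)g_{n,h}+\varepsilon f/A}\,d\nu^a.
\]
The Gaussian kernel extends continuously by $0$ at $\infty$. So, as $n\to\infty$, $g_{n,h}$ converges pointwise to the density $g_h$ of $\mu^a|_\R*\mathcal N(0,h^2)$. As $h\to0$, the differentiation theorem for measures gives $g_h\to g$ almost everywhere, where $g$ is the density of the absolutely continuous part of $\mu^a|_\R$. The integrand is at most $\log(A/\varepsilon)$. Two applications of the reverse Fatou lemma give
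\[
\limsup_{h\to0}\limsup_{n\to\infty}\KL\big(\nu^a,\nu(\lambda_n,G_n')^a\big)\le\int\log\frac f{(1-\varepsilon)g}\,d\nu^a=\KL(\nu^a,\mu^a)-\log(1-\varepsilon).
\]
Sum over $a$ with weights $w^a$ and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lb}]
We may assume $\E_\theta[\tau_\delta]<\infty$. The event $\mathcal E=\{\tau_\delta<\infty,\ \hat\imath=i\}$ then has probability at least $1-\delta$. Extend the algorithm to rewards in $\bR$ by letting it run forever once it observes $\infty$. Write $\P_\mu$ for its law on the i.i.d.\ bandit with reward laws $\mu$, and $N^a$ for the number of pulls of $a$ before stopping. The change-of-measure inequality \citep{kcg,gms} states that $\P_\mu(\mathcal E)\le\delta$ implies
\begin{equation}\label{eq:com}
\sum_a\E_\theta[N^a]\,\KL(\nu^a,\mu^a)\ge\log\frac1{2.4\delta}.
\end{equation}
Define $w\in\Sigma_A^+$ by $w^a=(\E_\theta[N^a]+1)/(\E_\theta[\tau_\delta]+A)$. Correctness and \eqref{eq:com} give
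\begin{equation}\label{eq:com2}
(\E_\theta[\tau_\delta]+A)\,\KL_w\big(\nu,\nu(\lambda,G)\big)\ge\log\frac1{2.4\delta}\qquad\text{for all }\lambda\in\neg i,\ G\in\cG.
\end{equation}
With Lemma~\ref{lem:forms}, this proves the theorem under (R1), under (R3), and under (R2) for a shift-stable class.

In the remaining case $\cG$ is compact and $F$ has densities. By Lemma~\ref{lem:forms}(i), we need only extend \eqref{eq:com2} to the closure of $\neg i$. Fix $G\in\cG$, and obtain $G'$ by moving the singular part of each $G^a$ to $\infty$. For $\lambda\in\neg i$, couple the two bandits until the first draw from a singular part. This gives $\P_{\nu(\lambda,G')}(\mathcal E)\le\P_{\nu(\lambda,G)}(\mathcal E)\le\delta$.

Translation is continuous in $L^1$, so $\lambda\mapsto\nu(\lambda,G')$ is continuous in total variation. Hence $\lambda\mapsto\P_{\nu(\lambda,G')}(\mathcal E\cap\{\tau_\delta\le t\})$ is continuous for each $t$. Letting $t\to\infty$, we obtain $\P_{\nu(\lambda,G')}(\mathcal E)\le\delta$ on the closure of $\neg i$, and \eqref{eq:com} applies there. Finally, $\KL(\nu^a,\nu(\lambda,G')^a)=\KL(\nu^a,\nu(\lambda,G)^a)$ because $\nu^a$ has a density.
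\end{proof}

\section{Examples}\label{app:examples}

We start with the moment inequality. Its first bound is equation~(19) of \citet{nishiyama}, and we recall the argument.

\begin{lemma}\label{lem:moment}
Let $P,Q\in\cP(\R)$ have finite variances $\sigma_P^2,\sigma_Q^2$ and means that differ by $m\ne0$. Then
\[
\KL(P,Q)\ge\int_0^1\frac{s\,m^2\,ds}{(1-s)\sigma_P^2+s\sigma_Q^2+s(1-s)m^2}\ge\frac{3m^2}{2\sigma_P^2+4\sigma_Q^2+m^2}.
\]
\end{lemma}
\begin{proof}
Let $p,q$ be the densities with respect to $P+Q$, and $\rho_s=(1-s)p+sq$. Taylor's formula gives $p\log(p/q)-p+q=\int_0^1s(p-q)^2/\rho_s\,ds$. By Cauchy--Schwarz, $m^2\le\mathrm{Var}(\rho_s)\int(p-q)^2/\rho_s$, and the variance of the mixture $\rho_s$ is the denominator in the statement. This proves the first bound. The second is Jensen's inequality for the density $2s$ on $[0,1]$, under which $s$ has mean $2/3$ and $s(1-s)$ has mean $1/6$.
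\end{proof}

We use two facts about allocations $n\in(0,\infty)^\cA$, with total $|n|=\sum_an_a$. First, $T(\theta,F)\le|n|$ as soon as $\sum_an_a\KL(\nu(\theta,F)^a,\mu^a)\ge1$ for all the alternatives $\mu$ of Lemma~\ref{lem:forms}. Second, for a nonzero subspace $\cV\subset\R^\cA$, define the leverages $h_a=\sum_j\varphi_j(a)^2$, where $(\varphi_j)$ is a basis of $\cV$ orthonormal for the weights $n$. Then
\begin{equation}\label{eq:lev}
\sum_an_ah_a=\dim\cV,\qquad y_a^2\le h_a\sum_bn_by_b^2\quad\text{for all }y\in\cV.
\end{equation}
Note also that the maxima in \eqref{eq:gauss} equal the suprema over $\Sigma_A^+$. Indeed, mixing $w$ with a fraction $\varepsilon$ of the uniform distribution keeps at least a fraction $1-\varepsilon$ of the value.

\subsection{Proof of Theorem~\ref{th:compare}}

Write $x_a=\langle\theta-\lambda,a\rangle$. The converse bounds follow by restricting $G$ to $\mathcal N(0,1)$, or to $\mathcal N(\xi,\sigma^2)$ with $\xi\in\R$ in the case of $\Gall$.

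\paragraph{Sub-Gaussian noise.}
For $F,G\in\Gsg$, the variational formula for $\KL$ gives
\begin{equation}\label{eq:dv}
\KL\big(\nu(\theta,F)^a,\nu(\lambda,G)^a\big)\ge\sup_s\,(sx_a-s^2/2)=x_a^2/2.
\end{equation}
Part~(i) follows from Lemma~\ref{lem:forms}(i), since the right side is continuous in $\lambda$.

\paragraph{Finite variance.}
Assume $\Tstar(\theta)<\infty$ and let $\varepsilon>0$. Choose an allocation with $|n|\le\Tstar(\theta)+\varepsilon$ such that $S=\sum_an_ax_a^2\ge2$ for all $\lambda\in\neg i$. Let $h_a$ be its leverages for the $d$-dimensional space of linear functions on $\cA$, and put $n_a'=n_a(1+h_a/3)$. By \eqref{eq:lev}, $|n'|=|n|+d/3$ and $2+x_a^2/3\le S(1+h_a/3)$. For all $\lambda\in\neg i$ and $G\in\Gvar$, Lemma~\ref{lem:moment} then gives
\[
\sum_an_a'\,\KL\big(\nu(\theta,F)^a,\nu(\lambda,G)^a\big)\ge\sum_a\frac{n_a'x_a^2}{2+x_a^2/3}\ge\sum_a\frac{n_ax_a^2}S=1.
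\]
Letting $\varepsilon\to0$ proves (ii).

\paragraph{Arbitrary common noise.}
Convolution with $\mathcal N(0,h^2)$, with $\infty$ left fixed, is continuous on $\cP(\bR)$. It therefore maps $\Alt(i)$ into itself. By data processing, $T(\theta,F)\le T(\theta,F*\mathcal N(0,h^2))$. Since $h$ can be arbitrarily small, we may assume that $F$ has a density, and in particular $\sigma>0$.

Choose an allocation with $|n|\le\sigma^2T^\circ(\theta)+\varepsilon$ such that $\sum_an_a(x_a-\xi)^2\ge2\sigma^2$ for all $\lambda\in\neg i$ and $\xi\in\R$. Let $\cV$ be the space of affine functions on $\cA$, of dimension $d'\le d+1$, and let $h_a$ be the leverages of $n$. By the theorem of \citet{kw}, some $\pi\in\Sigma_A$ satisfies $y_a^2\le d'\sum_b\pi^by_b^2$ for all $a$ and all $y\in\cV$. Put
\[
n_a'=n_a\Big(1+\frac4{|n|}+\frac{h_a}3\Big)+d'\pi^a,\qquad N=|n'|=|n|+4+\frac{4d'}3\le|n|+\frac43(d+4).
\]
Fix $\lambda\in\neg i$, and set
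\[
y_a=x_a-\frac1N\sum_bn_b'x_b,\qquad S=\sum_an_ay_a^2\ge2\sigma^2,\qquad S'=\sum_an_a'y_a^2.
\]
Then $y\in\cV$, so $y_a^2\le h_aS$ and $y_a^2\le S'$.

Let $P_a$ be $F$ shifted by $x_a$. By Lemma~\ref{lem:forms}(iii), it suffices to show that $\sum_an_a'\KL(P_a,G)\ge1$ for all $G\in\cP(\R)$. This sum is smallest at the mixture $\bar P=\sum_an_a'P_a/N$. The mixture has variance $\sigma^2+S'/N$, and its mean differs from that of $P_a$ by $y_a$. Lemma~\ref{lem:moment} gives
\[
\sum_an_a'\KL(P_a,\bar P)\ge\sum_a\frac{n_a'y_a^2}{2\sigma^2+\frac{4S'}{3N}+\frac{y_a^2}3}.
\]
If $S'\ge6\sigma^2$, each of the three terms of the denominator is at most $S'/3$, because $N\ge4$. The sum is then at least $1$. If $S'<6\sigma^2$, the denominator is at most
\[
2\sigma^2\Big(1+\frac4N\Big)+\frac{h_aS}3\le S\Big(1+\frac4{|n|}+\frac{h_a}3\Big)\le S\,\frac{n_a'}{n_a},
\]
and the sum is again at least $1$. Hence $T(\theta,F)\le N$, and $\varepsilon\to0$ proves (iii). \qed

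\subsection{Proof of Proposition~\ref{prop:sep}}

The class is compact and convex. Let $F\in\cG$ have jamming probabilities $(s_j)$, let $G\in\cG$, and let $\lambda$ be in the closure of $\neg i$. Some coordinate has $\lambda_j\ge2$. The law $G^{e_j}$ is sub-Gaussian with variance proxy $2d$. As in \eqref{eq:dv}, the divergence on arm $j$ is at least $\lambda_j^2/(4d)\ge1/d$.

Suppose that $s_j\le1/2$. A reward of arm $j$ then exceeds $2$ with probability at most $\frac12(0.023)+\frac14<0.262$ under $(\theta,F)$. Under $(\lambda,G)$ this probability is at least $1/2$, by symmetry of $G^{e_j}$. By Pinsker's inequality the divergence is at least $2(0.238)^2>1/9$. At most one arm has $s_j>1/2$. Allocating $d$ to that arm and $9$ to each of the others gives $T(\theta,F)\le10d$.

Against a deterministic algorithm, the adversary knows $a_t$ and jams it. Under every parameter, the algorithm then faces a Gaussian bandit of variance $2d$. If $\E_\theta[\tau_\delta]<\infty$, apply \eqref{eq:com} with $\lambda=(2+\varepsilon)e_j$ and let $\varepsilon\to0$. This gives $\E_\theta[N^{e_j}]\ge d\log(1/(2.4\delta))$ for every $j$, and we sum over $j$.

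Against i.i.d.\ sampling from $w$, the adversary always jams an arm with $w^{e_j}\le1/d$. The same bound holds for that arm, and $\E_\theta[N^{e_j}]=w^{e_j}\E_\theta[\tau_\delta]$ by Wald's identity. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Here $\Tstar(\theta)=2d/m^2$. Let $P_+$ and $P_-$ be the laws on $\{\pm\sqrt{1+m^2/4}\}$ with means $m/2$ and $-m/2$. Both have variance $1$. With $\rho=m/\sqrt{4+m^2}$,
\[
\KL(P_+,P_-)=\rho\log\frac{1+\rho}{1-\rho}=\frac{m^2}2-\frac{m^4}{12}+O(m^6).
\]
Choose $F\in\Gvar$ so that every arm has reward law $P_+$. Replacing the law of one arm by $P_-$ gives an element of $\Alt(i)$. Some arm has weight at most $1/d$, so
\[
T(\theta,F)\ge\frac d{\KL(P_+,P_-)}=\frac{2d}{m^2}+\frac d3+O(dm^2).
\]
Theorem~\ref{th:compare}(ii) gives the matching upper bound. \qed

\section{Proof for the Sample Complexity}\label{app:proof}

Fix $\theta$ and a cost $c$. With $\Phi_i$ taken at level $k$, define
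\[
\Gamma_k=\inf_{F\in\cG}\big\{\Phi_i\big(Q_k\nu(\theta,F)\big)+c(F)\big\}.
\]

\subsection{Quantization}

\begin{lemma}\label{lem:quant}
$\liminf_{k\to\infty}\Gamma_k\ge\Gamma(\theta,c)$.
\end{lemma}
\begin{proof}
Identify each arc with its midpoint, so that $Q_k\mu$ is a law on $\bR$. This does not change divergences between quantized laws. With probability at least $1-1/k$, the quantizer moves a point by at most $\pi/k$ on the circle. Hence $\mu_k\to\mu$ in $\cP(\bR)$ implies $Q_k\mu_k\to\mu$.

Suppose that $\Gamma_k<\gamma<\Gamma(\theta,c)$ for infinitely many $k$. For these $k$, choose $F_k$ with $\Phi_i(Q_k\nu(\theta,F_k))+c(F_k)<\gamma$. The sublevel sets of $c$ are compact. So along a subsequence $F_k\to F\in\cG$, and $c(F)\le\liminf c(F_k)$.

Fix $w\in\Sigma_A^+$. We have $\Phi_i(w,\cdot)\le\Phi_i(\cdot)$, and $\KL_w$ is continuous on $K_k\times K_k$. Hence there are $\mu_k=\nu(\lambda_k,G'_k)$, with $\lambda_k\in\neg i$ and $G'_k\in\cG$, such that
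\[
\KL_w\big(Q_k\nu(\theta,F_k),Q_k\mu_k\big)+c(F_k)<\gamma.
\]
Along a further subsequence, $\mu_k\to\mu\in\Alt(i)$. The divergence is jointly lower semicontinuous for weak convergence \citep{posner}. Therefore $\KL_w(\nu(\theta,F),\mu)+c(F)\le\gamma$. The limit $F$ does not depend on $w$, so $D(\theta,F)+c(F)\le\gamma$. This contradicts $\gamma<\Gamma(\theta,c)$.
\end{proof}

\subsection{Analysis of one block}

\begin{lemma}\label{lem:block}
Consider a block of level $k$, and let $X=\inf_{\lambda\in\neg i}\sum_t\ell_t(\lambda)$, where sums over $t$ run over the block. Then $|X|\le n_kB_k$. For every $\cG$-noise, conditionally on the history before the block,
\[
\E\Big[X+\sum_tc(G_t)\Big]\ge n_k\Big(\Gamma_k-\frac{B_k+8}k\Big).
\]
\end{lemma}
\begin{proof}
The variable $X$ is a function of the finitely-valued sequence $(u_t,a_t,z_t)$, so it is measurable. The bound on $|X|$ follows from \eqref{eq:lip}. We drop the index $k$ from $n,B,\Lambda,r$.

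Let $N_u$ be the number of rounds with $u_t=u$, and consider only the forecasts with $N_u>0$. Define
\[
F_u=\frac1{N_u}\sum_{t:u_t=u}G_t\in\cG,\qquad
\bar p_u=Q_k\nu(\theta,F_u)=\frac1{N_u}\sum_{t:u_t=u}p_t,\qquad
\Delta_u=\Lambda\|\bar p_u-u\|.
\]
Since $\|x_t-u_t\|<r$, the vectors $R_u$ and $M_u$ of Lemma~\ref{lem:cal} satisfy
\begin{equation}\label{eq:errors}
\Big\|\sum_{t:u_t=u}\hat p_t-N_uu\Big\|\le\|R_u\|+rN_u,\qquad
N_u\Delta_u\le\Lambda\big(\|R_u\|+\|M_u\|+rN_u\big).
\end{equation}

\emph{From observations to forecasts.}
Let $\lambda\in\neg i$ and $g(a,z)=w^a(u)\log\big(u(a,z)/q_{\lambda,u}(a,z)\big)$. If $u_t=u$, then $\ell_t(\lambda)=\langle\hat p_t,g\rangle$. Moreover $\langle u,g\rangle=\KL_{w(u)}(u,q_{\lambda,u})\ge\Phi_i(w(u),u)$, and $\|g\|\le\Lambda$ by \eqref{eq:lip}. With \eqref{eq:errors},
\begin{equation}\label{eq:step1}
\sum_{t:u_t=u}\ell_t(\lambda)\ge N_u\Phi_i(w(u),u)-\Lambda\big(\|R_u\|+rN_u\big).
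\end{equation}
The right side does not depend on $\lambda$.

\emph{From forecasts to average laws.}
We claim that
\begin{equation}\label{eq:step2}
\Phi_i(w(u),u)\ge\Phi_i(\bar p_u)-2\Delta_u-B/k.
\end{equation}
Suppose first that $i(u)=i$. Since $w(u)\ge(1-1/k)w_0(u)$ coordinatewise,
\[
\Phi_i(w(u),u)\ge(1-1/k)\Phi_i(u)\ge\Phi_i(u)-B/k\ge\Phi_i(\bar p_u)-\Delta_u-B/k.
\]
Suppose now that $i(u)=j\ne i$. Then $\theta\in\neg j$ and $\bar p_u\in C_\theta$, so $\Phi_j(\bar p_u)=0$. By the choice of $i(u)$ and the Lipschitz property,
\[
\Phi_i(\bar p_u)-\Delta_u\le\Phi_i(u)\le\Phi_j(u)\le\Delta_u.
\]
The right side of \eqref{eq:step2} is thus nonpositive, while the left side is nonnegative.

\emph{Summation.}
By the definition of $\Gamma_k$ and the convexity of $c$,
\[
\sum_uN_u\Phi_i(\bar p_u)+\sum_tc(G_t)\ge\sum_uN_u\big(\Phi_i(\bar p_u)+c(F_u)\big)\ge n\Gamma_k.
\]
Sum \eqref{eq:step1} over $u$, and insert \eqref{eq:step2} and \eqref{eq:errors}. On every sample path,
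\[
X+\sum_tc(G_t)\ge n\Gamma_k-\frac{nB}k-3\Lambda rn-\Lambda\sum_u\big(3\|R_u\|+2\|M_u\|\big).
\]
By Lemma~\ref{lem:cal}, the last sum has conditional mean at most $5rn$. We conclude with $\Lambda r=1/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Correctness is Lemma~\ref{lem:correct}. Choose $v'\in(v,\Gamma(\theta,c))$, and then $\varepsilon>0$ with $v(1+\varepsilon)\le v'-\varepsilon$.

Number the blocks $b=1,2,\dots$. Block $b$ has level $k(b)$ and ends at the deterministic time $t_b$, with $t_0=0$. Let $X_b$ be its variable from Lemma~\ref{lem:block}. If $k(b)=k+1\ge3$, then $t_{b-1}\ge m_k\ge k\,n_{k(b)}B_{k(b)}$. Each level has finitely many blocks and $B_k\ge1$. So there is a constant $C_1$ with
\begin{equation}\label{eq:overshoot}
n_{k(b)}\le n_{k(b)}B_{k(b)}\le\varepsilon t_{b-1}+C_1\qquad\text{for all }b.
\end{equation}
By Lemma~\ref{lem:quant}, there is $b_0$ such that $\Gamma_{k(b)}-(B_{k(b)}+8)/k(b)\ge v'$ for all $b>b_0$. Put $C_2=\sum_{b\le b_0}n_{k(b)}(B_{k(b)}+v')$. Neither constant depends on $\delta$, on $t$ or on the noise.

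Fix $t$. Let $J\ge0$ be the number of blocks completed by time $\tau_\delta\wedge t$, and let $\tau'=t_J$. The algorithm stops only at ends of blocks. So $\{J\ge b\}=\{t_b\le t,\ \tau_\delta>t_{b-1}\}$, and this event is known before block $b$. Use Lemma~\ref{lem:block} for $b>b_0$, and $X_b\ge-n_{k(b)}B_{k(b)}$ with $c\ge0$ for $b\le b_0$. Multiplying by $\mathbf 1\{J\ge b\}$ and summing gives
\begin{equation}\label{eq:wald}
\E_\theta\Big[\sum_{b\le J}X_b+\sum_{s\le\tau'}c(G_s)\Big]\ge v'\,\E_\theta[\tau']-C_2.
\end{equation}
If $J\ge1$, the algorithm had not stopped at time $t_{J-1}$. Hence
\[
\sum_{b<J}X_b\le\inf_{\lambda\in\neg i}\sum_{s\le t_{J-1}}\ell_s(\lambda)\le\log\frac1\delta.
\]
By \eqref{eq:overshoot}, $\sum_{b\le J}X_b\le\log(1/\delta)+\varepsilon\tau'+C_1$, which also holds for $J=0$. Substituting in \eqref{eq:wald} and using $c\ge0$,
\[
(v'-\varepsilon)\,\E_\theta[\tau']\le\log\frac1\delta+\E_\theta\Big[\sum_{s\le\tau_\delta\wedge t}c(G_s)\Big]+C_1+C_2.
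\]
Finally, $\tau_\delta\wedge t\le t_{J+1}\le(1+\varepsilon)\tau'+C_1$ by \eqref{eq:overshoot}. This proves \eqref{eq:main} with $C=(1+v)C_1+C_2$.

For the converse, suppose that a $\delta$-correct family satisfies \eqref{eq:main} with $v>\Gamma(\theta,c)$. Choose $F$ with $D(\theta,F)+c(F)<v$. Under the i.i.d.\ noise $F$, rearranging \eqref{eq:main} and letting $t\to\infty$ gives
\[
\E_\theta[\tau_\delta]\le\frac{\log(1/\delta)+C}{v-c(F)}.
\]
Since $1/(v-c(F))<T(\theta,F)$, this contradicts Theorem~\ref{th:lb} for small $\delta$. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Take $c=0$ on $\cF$ and $c=\infty$ elsewhere. Then $1/\Gamma(\theta,c)=\sup_{F\in\cF}T(\theta,F)$, and an $\cF$-noise pays nothing. If $\Gamma(\theta,c)=0$, then \eqref{eq:minimax} is trivial. Otherwise, in \eqref{eq:main}, let $t\to\infty$, then $\delta\to0$, then $v\uparrow\Gamma(\theta,c)$. The lower bound is Theorem~\ref{th:lb}, applied to each $F\in\cF$.
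\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
The upper bounds in (i) and (ii) follow from Corollary~\ref{cor:minimax} with $\cF=\cG$ and from Theorem~\ref{th:compare}. Optimality in (ii) holds by (R3). Gaussian noise is regular by (R2), so Theorems~\ref{th:lb} and~\ref{th:compare} give the lower bounds $\Tstar(\theta)$ and $\sigma^2T^\circ(\theta)$.

For the upper bound in (iii), assume $T^\circ(\theta)<\infty$. The function $\psi(s)=1/\big(sT^\circ(\theta)+\frac43(d+4)\big)$ is convex and decreasing. Let $\beta=-\psi'(\sigma^2)>0$ and $c(F)=\beta\int x^2F(dx)$, which is a cost on $\Gall$. If $F$ has finite second moment $s$, Theorem~\ref{th:compare}(iii) gives
\[
D(\theta,F)+c(F)\ge\psi(s)+\beta s\ge\psi(\sigma^2)+\beta\sigma^2.
\]
We may thus apply \eqref{eq:main} with $v=v_0+\beta\sigma^2$, for any $0<v_0<\psi(\sigma^2)$. The accumulated cost is at most $\beta\sigma^2(\tau_\delta\wedge t)+\beta E_0$. Therefore
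\[
v_0\,\E_\theta[\tau_\delta\wedge t]\le\log(1/\delta)+\beta E_0+C.
\]
Let $t\to\infty$, then $\delta\to0$, then $v_0\uparrow\psi(\sigma^2)$.
\end{proof}

\section{Concentration Results}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Fix $u\in U_k$ and $p\in C_\theta$, and write $q=q_{\theta,u}$ and $w=w(u)$. By convexity of $C_\theta$, the function $s\mapsto\KL_w(u,q+s(p-q))$ on $[0,1]$ is smallest at $0$. Its derivative at $0$ is nonnegative, which reads
\[
\sum_{a,z}w^a\,p(a,z)\,\frac{u(a,z)}{q(a,z)}\le\sum_{a,z}w^a\,u(a,z)=1.
\]
Given $\cH_{t-1}$ and $u_t=u$, the pair $(a_t,z_t)$ has law $w^ap_t(a,z)$, and $p_t\in C_\theta$. Hence $\E[e^{\ell_t(\theta)}\mid\cH_{t-1}]\le1$. So $\exp\sum_{s\le t\wedge\tau_\delta}\ell_s(\theta)$ is a nonnegative supermartingale started at $1$. If the algorithm returns $\hat\imath\ne\istar(\theta)$, then $\theta\in\neg\hat\imath$, and this supermartingale has reached $1/\delta$. By Ville's inequality, that has probability at most $\delta$.
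\end{proof}

\section{Calibration}\label{app:cal}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
Let $\Pi$ be the Euclidean projection on $K_k$, and let $R_u$ denote the values before round $t$. The map $x\mapsto\Pi\big(x+\sum_u\chi_u(x)R_u\big)$ is continuous from $K_k$ to itself. By Brouwer's theorem it has a fixed point $x_t$. The variational characterization of $\Pi$ is then the inequality required by the algorithm.

The vectors $\hat p_t$ and $x_t$ are nonnegative, and $w^a(u_t)\ge1/(kA)$. Thus
\[
\E\big[\|\hat p_t-x_t\|^2\mid\cH_{t-1},u_t\big]\le\sum_a\frac1{w^a(u_t)}+\|x_t\|^2\le kA^2+A\le2kA^2,
\]
and the same holds with $p_t$ in place of $x_t$. The point $p_t\in K_k$ is fixed before $u_t$ is drawn. So the conditional mean increment of $\sum_u\|R_u\|^2$ at round $t$ is at most
\[
2\Big\langle\sum_u\chi_u(x_t)R_u,\ p_t-x_t\Big\rangle+2kA^2\le2kA^2.
\]
For $\sum_u\|M_u\|^2$ the cross term has mean zero, so the same bound holds. At the end of the block both sums have conditional mean at most $2kA^2n_k$. By Cauchy--Schwarz, $\E\sum_u\|R_u\|$ and $\E\sum_u\|M_u\|$ are at most $A\sqrt{2k|U_k|n_k}$. This is at most $r_kn_k$, because $n_k\ge2k^3\Lambda_k^2A^2|U_k|$.
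\end{proof}

\end{document}
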